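# Memory Requirements of Equilibria in Risk-sensitive Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory agents need in order to be in equilibrium in the discounted risk-sensitive mean-field game of Saldi, Başar, and Raginsky. We consider $N$ agents with finite state and action spaces, who observe only their own histories and are coupled only through a Lipschitz cost. Risk-neutral agents then have an exact Markov equilibrium. For a risk factor $\lambda>0$, we show that Markov policies achieve an equilibrium gap of order $\lambda/N$, that the bound decays geometrically in the number of memory bits, and that unrestricted memory gives an exact equilibrium. We then construct one 17-state game in which, for every discount factor, all sufficiently small $\lambda>0$, and every $N\ge2$, no profile of finite-memory policies is an equilibrium, although every agent always has a Markov best response. This game has no Markov-Nash equilibrium, and for each fixed memory size its optimal gap is of order exactly $\lambda/N$. A second example, with discount factor $3/4$ and $\lambda\le1/3$, shows that the order $\log(\lambda/(N\varepsilon))$ of the number of bits sufficient for a gap $\varepsilon$ cannot be improved.

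## 1. Introduction

This paper concerns the finite-population version of a discrete-time mean-field game in which each agent evaluates its discounted cost through an exponential utility. Saldi, Başar, and Raginsky [17] introduced this model and proved that its infinite-population limit has an equilibrium in Markov policies, which use only the date and the agent's current state. They also defined Markov-Nash equilibria of the $N$-agent game. Under continuity assumptions, they showed that the limiting policy is an $\varepsilon$-Markov-Nash equilibrium when $N$ is large.

Our purpose is to decide whether this $\varepsilon$ can be removed, and how far it can be reduced by giving the agents memory. There are two reasons to expect that no memory is needed. A single controller with exponential utility has an optimal Markov policy [7]. Also, risk-neutral agents with independent dynamics affect one another only through one-time marginals, which Markov policies reproduce [8]. We show that, when risk sensitivity and independent dynamics are combined, no finite amount of memory is enough in general.

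Mean-field games originate in [11, 14]. Risk-sensitive models were studied in continuous time in [20]. In discrete time, [17] extends the risk-neutral theory of [16], and [18] treats partial observations. Quantitative approximation results for other forms of risk aversion appear in [6, 12], the latter with rate $O(1/\sqrt N)$. For linear-quadratic-Gaussian models with exponential costs, Wang and Huang [21] obtain $O(1/N)$-Nash equilibria, and Chen and Huang [5] obtain approximate equilibria with graphon interaction. These results bound the gap of particular policies from above. We are not aware of an earlier lower bound for this model that applies to all Markov profiles, or of a study of the dependence of the gap on memory.

On the side of exact equilibria, Altman et al. [1] obtain equilibria without memory for risk-neutral, cost-coupled games with independent, privately observed states. Basu and Ghosh [2] establish equilibria of risk-sensitive stochastic games in which the full state is observed. Wichardt [22] shows that a finite game with imperfect recall may have no equilibrium in behavior strategies, and it is classical that a partially informed controller may need unbounded memory [19]. In our main example every agent always has a best response without memory. The need for memory comes entirely from the equilibrium requirement, and it disappears at $\lambda=0$.

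We assume throughout that the state and action spaces are finite, the transition kernel does not depend on the mean-field term, and the cost is Lipschitz in that term. Section 2 describes the model. In Sections 3 and 4 we construct symmetric profiles that remember the first $T$ periods and have gap $O(\lambda\beta^{2T}/N)$ for bounded $\lambda$, where $\beta$ is the discount factor. Section 5 contains the main result, a game without finite-memory equilibria, symmetric or not. Section 6 shows that the number of bits used in Section 3 is of the optimal order in the worst case. Section 7 lists some open questions.

The mechanism is the following. The empirical distribution fluctuates, and its fluctuations at different dates are correlated. A risk-averse agent therefore gains an amount of order $\lambda/N$ by making its later exposure offset its earlier exposure. In our example, a zero-sum interaction forces agents to randomize two stopping dates with different geometric laws, and hedging forces them to couple these dates monotonically. The second date must then be about twice the first, which a finite memory cannot arrange. The proof borrows the summation argument for zero-sum polymatrix games [4], the exchange argument behind rearrangement inequalities [15], and the rectangle argument of communication complexity [13]. The main difficulty is to control the stopping laws in relative error, uniformly in time and in $N$, without assuming symmetry.

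**Notation.** $\mathcal P(\mathsf E)$ is the set of probability measures on $\mathsf E$ with the weak topology, and $\mu(f):=\int f\,d\mu$. We write $\|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|$. Logarithms are natural.

## 2. Finite Player Game Model

There are $N\ge2$ agents, with state space $\mathsf X$ and action space $\mathsf A$. The state and action of Agent $i$ at time $t\geq 0$ are $x_i(t)$ and $a_i(t)$, and
$$e_t:=\frac1N\sum_{i=1}^N\delta_{x_i(t)}.$$
The initial states are independent with law $\mu_0$. The one-stage cost is $c:\mathsf X\times\mathsf A\times\mathcal P(\mathsf X)\to\mathbb R$. Adding a constant to $c$ changes none of the gaps below, so we allow negative costs.

**Assumption 1.**

- (a) $\mathsf X$ and $\mathsf A$ are finite.
- (b) Given the past, the next states are independent, and $x_i(t+1)\sim p(\,\cdot\,|x_i(t),a_i(t))$.
- (c) $|c(x,a,\mu)-c(x,a,\nu)|\le L\|\mu-\nu\|$ for all $x,a,\mu,\nu$.

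A *policy* chooses $a_i(t)$, with private randomization, from the agent's own history $(x_i(0),a_i(0),\dots,x_i(t))$. The set of policies is $\Pi$. This is the class used in [17] for the limiting game; in particular, agents do not observe $e_t$. A policy $\pi$ induces a law $P^\pi$ on $\Omega:=(\mathsf X\times\mathsf A)^\infty$. The paths of different agents are independent, and we identify policies that induce the same law.

**Definition 1.** A policy has *memory $K$* if it can be generated by a variable $m(t)\in\{1,\dots,K\}$, with $m(0)=1$, through stochastic kernels
$$\bigl(a(t),m(t+1)\bigr)\sim\sigma_t\bigl(\,\cdot\,|x(t),m(t)\bigr).$$
The set of these policies is $\Pi_K$. A policy has *finite memory* if it lies in some $\Pi_K$.

The kernels may depend on $t$ arbitrarily, so the agent has a free clock. The set $\Pi_1$ consists of the Markov policies. Under any policy in $\Pi_K$, the process $(x(t),m(t))$ is a Markov chain.

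For $\beta\in(0,1)$ and $\lambda>0$, the cost of Agent $i$ under a profile $\boldsymbol\pi\in\Pi^N$ is
$$V_i(\boldsymbol\pi):=\frac1\lambda\log E^{\boldsymbol\pi}\Bigl[e^{\lambda\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),e_t)}\Bigr].$$

**Definition 2.** The *gap* of $\boldsymbol\pi$ is $R(\boldsymbol\pi):=\max_iR_i(\boldsymbol\pi)$, where
$$R_i(\boldsymbol\pi):=V_i(\boldsymbol\pi)-\inf_{\pi'\in\Pi}V_i(\boldsymbol\pi_{-i},\pi').$$
The profile is an *equilibrium* if $R(\boldsymbol\pi)=0$. The optimal gap with memory $K$ is
$$\varepsilon_K(N,\lambda):=\inf\{R(\boldsymbol\pi):\boldsymbol\pi\in\Pi_K^N\}.$$

A *Markov-Nash equilibrium* [17] is a profile in $\Pi_1^N$ that admits no profitable deviation in $\Pi_1$. We measure gaps in terms of $V_i$, whereas [17] uses $e^{\lambda V_i}$. The exact equilibria are the same.

## 3. Approximate equilibria with finite memory

Set $\ell:=L/(1-\beta)$.

**Theorem 1.** *Under Assumption 1, the following hold for every $N\ge2$, $\beta\in(0,1)$, and $\lambda>0$.*

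*(a) Some symmetric Markov profile has gap at most $\lambda\ell^2/(8N)$.*

*(b) For each integer $T\ge1$, some symmetric profile with memory $(|\mathsf X||\mathsf A|)^T$ has gap at most*
$$\frac{\lambda\ell^2e^{\lambda\ell}}{8N}\,\beta^{2T}.$$

*(c) There is a symmetric equilibrium in $\Pi^N$.*

These policies may depend on $N$. For a fixed game, a fixed $\beta$, and bounded $\lambda$, parts (a) and (b) show that a gap $\varepsilon$ is attainable with
$$\log K=O\Bigl(1+\log^+\frac{\lambda}{N\varepsilon}\Bigr).\tag{1}$$
The theorem is proved in the next section.

## 4. Proof of Theorem 1

### 4.1. An Auxiliary Cost

Let $\mathcal K:=\{P^\pi:\pi\in\Pi\}$. A law $P$ belongs to $\mathcal K$ exactly when its initial marginal is $\mu_0$ and
$$P(x_0,a_0,\dots,x_t,a_t,y)=P(x_0,a_0,\dots,x_t,a_t)\,p(y|x_t,a_t)$$
for all finite histories. Thus $\mathcal K$ is convex and compact.

Fix $T\ge0$ and a path $\omega=(x_t,a_t)_{t\ge0}$ of Agent 1. Write $\zeta:=(x_t,a_t)_{t<T}$ for its prefix. Let the other $N-1$ paths be independent with law $P\in\mathcal K$, and let $E$ denote expectation over them. Put
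$$U:=\sum_{t<T}\beta^tc(x_t,a_t,e_t),\qquad Y:=\sum_{t\ge T}\beta^tc(x_t,a_t,e_t),$$
and
$$\Phi_P(\omega):=E\bigl[e^{\lambda(U+Y)}\bigr],\qquad
\hat\Phi_P(\omega):=E[e^{\lambda U}]\exp\Bigl(\lambda\frac{E[e^{\lambda U}Y]}{E[e^{\lambda U}]}\Bigr).$$
If Agent 1 has path law $P'$, its cost is $\lambda^{-1}\log P'(\Phi_P)$. Let $\epsilon$ denote the bound in Theorem 1(a) if $T=0$, and the bound in Theorem 1(b) otherwise.

**Lemma 1.** *For every $P\in\mathcal K$, we have $\hat\Phi_P\le\Phi_P\le e^{\lambda\epsilon}\hat\Phi_P$.*

*Proof.* We use two standard inequalities [3, Corollary 3.2 and Section 6.1]. If $Y$ is a function of independent variables and changes by at most $b_j$ when the $j$th variable changes, then
$$\operatorname{Var}Y\le\frac14\sum_jb_j^2,\qquad \log Ee^{\lambda(Y-EY)}\le\frac{\lambda^2}8\sum_jb_j^2.$$
By Assumption 1(c), we can take $b_j=\ell\beta^T/N$. For $T=0$, the second inequality and Jensen's inequality prove the lemma.

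For $T\ge1$, let $k(s):=\log Ee^{\lambda U+sY}$. Then
$$\log\Phi_P-\log\hat\Phi_P=k(\lambda)-k(0)-\lambda k'(0)=\int_0^\lambda(\lambda-s)k''(s)\,ds.$$
Here $k''(s)$ is the variance of $Y$ under the law with density proportional to $e^{\lambda U+sY}$. The exponent has oscillation at most $\lambda\ell$, so this density is at most $e^{\lambda\ell}$. Therefore
$$0\le k''(s)\le e^{\lambda\ell}\operatorname{Var}Y\le e^{\lambda\ell}\frac{\ell^2\beta^{2T}}{4N},$$
and the result follows by integration. ∎

### 4.2. Construction of the Profiles

The function $(P',P)\mapsto P'(\hat\Phi_P)$ is continuous on $\mathcal K^2$ and affine in $P'$. The correspondence that assigns to $P$ its set of minimizers $P'$ therefore has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [10], there is $P\in\mathcal K$ such that
$$P(\hat\Phi_P)\le P'(\hat\Phi_P)\qquad\text{for all }P'\in\mathcal K.\tag{2}$$
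The same argument with $\Phi$ in place of $\hat\Phi$ proves part (c).

**Lemma 2.** *Some policy with memory $(|\mathsf X||\mathsf A|)^T$ has a path law that satisfies (2).*

*Proof.* Let $P$ satisfy (2). By definition,
$$\hat\Phi_P(\omega)=Z(\zeta)\exp\Bigl(\sum_{t\ge T}\hat c_t(\zeta,x_t,a_t)\Bigr),$$
where $Z>0$ and $|\hat c_t|\le\lambda\beta^t\sup|c|$. The functions $Z$ and $\hat c_t$ depend on $P$ only through the laws of the pairs $(\zeta,x_t)$, $t\ge T$.

For fixed $\zeta$, let $W_t(\zeta,x)$ be the infimum of the expectation of $\exp(\sum_{s\ge t}\hat c_s)$, starting from $x$ at time $t\ge T$. Then $W_t\to1$ uniformly, and the dynamic programming equation (see [17, Lemma 2]) reads
$$W_t(\zeta,x)=\min_{a}\ e^{\hat c_t(\zeta,x,a)}\sum_yp(y|x,a)W_{t+1}(\zeta,y).\tag{3}$$
Under any policy, the process
$$Z(\zeta)\exp\Bigl(\sum_{T\le s<t}\hat c_s(\zeta,x_s,a_s)\Bigr)W_t(\zeta,x_t),\qquad t\ge T,$$
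is a bounded submartingale that converges to $\hat\Phi_P$. Hence the expectation of $\hat\Phi_P$ is at least that of $Z(\zeta)W_T(\zeta,x_T)$. Equality holds if and only if $a_t$ almost surely attains the minimum in (3) for every $t\ge T$. By (2), equality holds under $P$.

Following Derman and Strauch [8], define $\hat\pi$ to agree with $P$ before time $T$, and to use the conditional law $P(a_t\in\cdot\,|\zeta,x_t)$ at each time $t\ge T$. This policy stores only the prefix, so it has the required memory.

By induction on $t\geq T$, the triple $(\zeta,x_t,a_t)$ has the same law under $\hat P:=P^{\hat\pi}$ as under $P$. Consequently $\hat\Phi_{\hat P}=\hat\Phi_P$, and $\hat P$ also uses only minimizers of (3). It follows that $\hat P(\hat\Phi_P)=P(\hat\Phi_P)$, so $\hat P$ satisfies (2). ∎

Let $P$ be the law given by Lemma 2. For every $P'\in\mathcal K$, Lemma 1 yields
$$P(\Phi_P)\le e^{\lambda\epsilon}P(\hat\Phi_P)\le e^{\lambda\epsilon}P'(\hat\Phi_P)\le e^{\lambda\epsilon}P'(\Phi_P).$$
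Taking logarithms proves parts (a) and (b). ∎

**Remark 1.** The Markov kernels form a compact set in the product topology, and $V_i$ converges uniformly to the expected discounted cost as $\lambda\downarrow0$. Theorem 1(a) therefore recovers the existence of an exact Markov equilibrium for risk-neutral agents, for every $N$.

## 5. Nonexistence of Finite-Memory Equilibria

We construct a game with deterministic transitions. Each agent has one of five roles, which is part of its state and never changes. The initial law gives probability $1/5$ to each role.

- A *holder* has two switches. Each switch is *on*, *stopping*, or *off*, and both are initially on. The holder either keeps an on switch on or moves it to stopping. A stopping switch is off at all later dates.
- A *monitor of type $k\in\{1,2\}$* has a sign in $\{-1,0,1\}$. The sign is initially $0$, and at each date the monitor chooses its next sign in $\{-1,1\}$.
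- A *bystander of type $+1$ or $-1$* remains in its initial state.

There are $9+6+2=17$ states, and four actions suffice. Let $\rho_1:=1/4$ and $\rho_2:=1/2$. Define the following functions on $\mathsf X$, each equal to zero outside the indicated role.

- For a holder, $u_k$ is the indicator that switch $k$ is on. The function $g_k$ equals $1-\rho_k$, $-\rho_k$, or $0$ according as switch $k$ is on, stopping, or off.
- For a monitor of type $k$, $b_k$ is its sign.
- For a bystander, $\theta$ is its type.

The cost is $c(x,a,\mu):=\sum_yh(x,y)\mu(y)$, where
$$h(x,y):=\sum_{k=1}^2\bigl[g_k(x)b_k(y)-b_k(x)g_k(y)\bigr]+\bigl(u_1(x)-u_2(x)\bigr)\theta(y).\tag{4}$$
We have $|h|\le1$ and $h(x,x)=0$, and Assumption 1 holds with $L=2$.

The state path of a holder is described by the dates $\tau_1,\tau_2\in\{1,2,\dots,\infty\}$ at which its switches are stopping. For $t\ge1$,
$$u_k(x_t)=1_{\{\tau_k>t\}},\qquad g_k(x_t)=1_{\{\tau_k>t\}}-\rho_k1_{\{\tau_k>t-1\}}.\tag{5}$$

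**Remark 2.** Suppose that holders keep switch $k$ on with probability $\rho_k$, and that monitors choose fair signs, all independently. Then every feasible path has expected cost zero. This stationary Markov policy is therefore a mean-field equilibrium in the sense of [17] for every $\lambda$. It is also an exact equilibrium of the risk-neutral game for every $N$.

**Theorem 2.** *For every $\beta\in(0,1)$ there is $\lambda_0>0$ such that the following hold in the game (4), for all $0<\lambda\le\lambda_0$ and all $N\ge2$.*

*(a) Let $K\geq1$. If more than half of the agents use policies with memory $K$, then some agent has a deterministic Markov deviation that lowers its cost by at least*
$$\frac{\lambda}{160\,N}\Bigl(\frac{\beta^2}{32}\Bigr)^{8K+9}.$$

*(b) In every equilibrium, at least half of the agents use policies that do not have finite memory and under which, given the role of holder,*
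$$2\tau_1-2\le\tau_2\le2\tau_1+1<\infty\qquad\text{almost surely}.$$

Equilibria exist by Theorem 1(c). Combining Theorem 2(a) with Theorem 1(a) gives the following result.

**Corollary 1.** *In the game (4), for $0<\lambda\le\lambda_0$ and $N\ge2$, there is no Markov-Nash equilibrium. Moreover, for every $K\geq 1$,*
$$\frac1{160}\Bigl(\frac{\beta^2}{32}\Bigr)^{8K+9}\frac\lambda N\ \le\ \varepsilon_K(N,\lambda)\ \le\ \frac1{2(1-\beta)^2}\,\frac\lambda N.$$

**Remark 3.** Equilibria depend on $\lambda$ and $c$ only through $\lambda c$. For any prescribed $\lambda>0$, multiplying (4) by $\lambda_0/\lambda$ thus gives a game with no finite-memory equilibrium and no Markov-Nash equilibrium, for any $N\ge2$.

### Proof of Theorem 2

Fix a profile $\boldsymbol\pi$, and let $E_j$ denote expectation over the path of Agent $j$. Put
$$\gamma:=\lambda/N,\qquad M:=1/(1-\beta),\qquad\eta:=10N\,R(\boldsymbol\pi).$$
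The letter $C$ denotes constants that depend only on $\beta$. We assume that $2\lambda_0M\le\log2$. We will decrease $\lambda_0$ finitely many times, in a way that depends only on $\beta$.

For two paths, let $H(\omega,\omega'):=\sum_t\beta^th(x_t,x'_t)$, so that $|H|\le M$. Define
$$\Lambda_j(Y):=\frac1\gamma\log E_je^{\gamma Y},\qquad\psi_i(\omega):=\sum_{j\ne i}\Lambda_j\bigl(H(\omega,\cdot)\bigr).$$
Since the paths are independent and $h(x,x)=0$,
$$V_i(\boldsymbol\pi)=\lambda^{-1}\log E_ie^{\gamma\psi_i}.$$
We will repeatedly use the bound
$$\Bigl|\frac{e^{\gamma Y}}{E_je^{\gamma Y}}-1\Bigr|\le C\gamma\qquad\text{whenever }|Y|\le M.\tag{6}$$
Let $\psi_i^*(\omega)$ be the minimum of $\psi_i$ over the feasible paths with the same role as $\omega$. It is attained, by compactness and continuity.

**Lemma 3.** *Each agent has a deterministic Markov best response. For every agent $i$ and every role,*
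$$E_i[\psi_i-\psi_i^*\mid\text{role}]\le\eta.$$

*Proof.* Choose a minimizing path for each role. The transitions are deterministic and the state reveals the role, so a deterministic Markov policy follows these paths. This policy is a best response.

Apply Jensen's inequality under the law with density proportional to $e^{\gamma\psi_i^*}$. Since $|\gamma\psi_i^*|\le\lambda M$, we obtain
$$\lambda R_i(\boldsymbol\pi)=\log\frac{E_ie^{\gamma\psi_i}}{E_ie^{\gamma\psi_i^*}}\ge\gamma e^{-2\lambda M}E_i[\psi_i-\psi_i^*].$$
Thus $E_i[\psi_i-\psi_i^*]\le2NR(\boldsymbol\pi)$. The integrand is nonnegative and each role has probability $1/5$, which proves the claim. ∎

Let $Q_i$ be the law of Agent $i$ conditioned on being a holder. We call Agent $i$ *$n$-regular* if
$$\tfrac34\rho_k^t\le Q_i(\tau_k>t)\le\tfrac54\rho_k^t\qquad(k=1,2,\ \ 0\le t\le n).\tag{7}$$
The next proposition shows that agents must randomize individually. They cannot produce the required population averages by dividing deterministic paths among themselves.

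**Proposition 1.** *If $\lambda_0$ is small enough, then for every $n\ge1$ the inequality $\eta\le\lambda(\beta^2/4)^n$ implies that at least $N/2$ agents are $n$-regular.*

*Proof.* See Appendix A. ∎

We next quantify the hedging motive. Write $\psi_i(s,t)$ for the value of $\psi_i$ on a holder path with $(\tau_1,\tau_2)=(s,t)$.

**Lemma 4.** *If $\lambda_0$ is small enough, then for $1\le s<s'\le\infty$ and $1\le t<t'\le\infty$,*
$$\psi_i(s,t')+\psi_i(s',t)\ge\psi_i(s,t)+\psi_i(s',t')+\frac\lambda8\beta^{s+t}.$$

*Proof.* Fix $j\ne i$, and set
$$\alpha_1:=\sum_{s\le r<s'}\beta^r\ge\beta^s,\qquad\alpha_2:=\sum_{t\le r<t'}\beta^r\ge\beta^t.$$
Regard $H(\omega,\cdot)$ as a random variable on the paths of Agent $j$. It is the sum of a term that depends on $\tau_1$ and a term that depends on $\tau_2$. By (4) and (5), changing $s$ to $s'$ adds $\alpha_1(\theta+\xi_1)$, and changing $t$ to $t'$ adds $\alpha_2(-\theta+\xi_2)$. Here $\theta=\theta(x_j(0))$. The variable $\xi_k$ vanishes unless Agent $j$ is a monitor of type $k$, and $|\xi_k|\le1+\beta\rho_k\le3/2$.

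The variables $\theta,\xi_1,\xi_2$ have disjoint supports. Also $E_j\theta=0$, $E_j\theta^2=2/5$, and $|E_j\xi_k|\le3/10$. Whatever the policy of Agent $j$, we therefore have
$$\operatorname{Cov}_j(\theta+\xi_1,\,-\theta+\xi_2)\le-\frac25+\frac9{100}.$$
For small $\lambda_0$, this covariance remains below $-1/4$ after any change of measure with a density of the form (6).

Let $Y$ be the variable $H(\omega,\cdot)$ corresponding to $(s,t)$, and consider
$$G(v,w):=\Lambda_j\bigl(Y+v\alpha_1(\theta+\xi_1)+w\alpha_2(-\theta+\xi_2)\bigr),\qquad v,w\in[0,1].$$
The argument of $\Lambda_j$ is a convex combination of four variables bounded by $M$. The derivative $\partial_v\partial_wG$ equals $\gamma\alpha_1\alpha_2$ times a covariance of the kind just considered, so it is at most $-\gamma\alpha_1\alpha_2/4$. Integrate over the unit square and sum over $j\ne i$. The result follows because $(N-1)\gamma\ge\lambda/2$. ∎

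Let $(\tau_1,\tau_2)$ and $(\tau_1',\tau_2')$ be independent samples from $Q_i$. Let $\delta_i(n)$ be the probability of the event
$$\{\tau_1<\tau_1',\quad\tau_2'<\tau_2,\quad\tau_1\le n,\quad\tau_2'\le n\}.$$
On this event, Lemma 4 shows that the two values of $\psi_i-\psi_i^*$ add up to at least $\lambda\beta^{2n}/8$. By Lemma 3, the expectation of their sum is at most $2\eta$. Hence
$$\eta\ge\frac{\lambda}{16}\,\beta^{2n}\delta_i(n).\tag{8}$$

If $\delta_i(n)$ is small, a regular agent must have $\tau_2\approx2\tau_1$. To state this precisely, let $I_s:=\{2s-2,\dots,2s+1\}$.

**Lemma 5.** *If Agent $i$ is $n$-regular, $s\geq 1$, and $2s+1\le n$, then*
$$Q_i(\tau_1=s)\ge\tfrac74\,4^{-s},\qquad Q_i(\tau_1=s,\ \tau_2\notin I_s)\le2\sqrt{\delta_i(n)}.$$

*Proof.* The first inequality follows from (7). For integers $0\le a,b\le n$, put
$$q_+:=Q_i(\tau_1\le a,\ \tau_2>b),\qquad q_-:=Q_i(\tau_1>a,\ \tau_2\le b).$$
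Then $q_+q_-\le\delta_i(n)$ and $q_+-q_-=Q_i(\tau_2>b)-Q_i(\tau_1>a)$.

For $(a,b)=(s,2s+1)$, (7) gives $q_+\le q_-$, so $q_+\le\sqrt{\delta_i(n)}$. This bounds $Q_i(\tau_1=s,\ \tau_2>2s+1)$.

For $s\ge2$ and $(a,b)=(s-1,2s-3)$, (7) gives $q_-\le q_+$, so $q_-\le\sqrt{\delta_i(n)}$. This bounds $Q_i(\tau_1=s,\ \tau_2<2s-2)$. For $s=1$ the latter event is empty. ∎

**Proposition 2.** *Let $n=8K+9$. If Agent $i$ is $n$-regular and has memory $K$, then $\delta_i(n)\ge2^{-5n}$.*

*Proof.* Set
$$s_l:=2K+4+2l\quad(0\le l\le K),\qquad t_0:=4K+5,\qquad q:=4^{-s_K}.$$
Then $2s_K+1=n$. Every $s_l$ is smaller than $t_0$. The intervals $I_{s_l}$ are disjoint and increasing, and they lie after $t_0$.

If $\sqrt{\delta_i(n)}>q/4$, then $\delta_i(n)>2^{-16K-20}\geq 2^{-5n}$. Otherwise, Lemma 5 gives
$$Q_i(\tau_1=s_l,\ \tau_2\in I_{s_l})\ge q\qquad(0\le l\le K).$$
On each of these events, the state at time $t_0$ is (off, on).

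Extend $Q_i$ to include the memory process, and let $B_z$ be the event that $x(t_0)=(\text{off},\text{on})$ and $m(t_0)=z$. For each $l$ there is $z_l\in\{1,\dots,K\}$ with
$$Q_i(\tau_1=s_l,\ \tau_2\in I_{s_l},\ B_{z_l})\ge q/K.$$
Two indices $l<l'$ share the same value $z$. On $B_z$, the date $\tau_1$ is determined by the states before $t_0$, and $\tau_2$ by the states after $t_0$. By the Markov property of $(x(t),m(t))$, they are independent given $B_z$. Hence
$$Q_i(\tau_1=s_l,\ \tau_2\in I_{s_{l'}})\ge(q/K)^2,\qquad Q_i(\tau_1=s_{l'},\ \tau_2\in I_{s_l})\ge(q/K)^2.$$
A first sample in the former event and a second sample in the latter contribute to $\delta_i(n)$. Therefore
$$\delta_i(n)\ge(q/K)^4\ge2^{-36K-32}\ge2^{-5n}.\qquad∎$$

*Proof of Theorem 2.* For part (a), let $n=8K+9$. We claim that
$$\eta\ge\frac\lambda{16}\Bigl(\frac{\beta^2}{32}\Bigr)^n.$$
This is clear if $\eta>\lambda(\beta^2/4)^n$. Otherwise, by Proposition 1, at least $N/2$ agents are $n$-regular, and one of them has memory $K$. The claim then follows from Proposition 2 and (8). Since $R(\boldsymbol\pi)=\eta/(10N)$, Lemma 3 gives part (a).

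For part (b), we have $\eta=0$. The sets of $n$-regular agents decrease with $n$, and each has at least $N/2$ elements. Thus at least $N/2$ agents are $n$-regular for every $n$. For each such agent, (8) gives $\delta_i(n)=0$ for all $n$, so Proposition 2 excludes finite memory. Finally, (7) gives $\tau_1<\infty$ almost surely, and Lemma 5 gives $\tau_2\in I_{\tau_1}$ almost surely. ∎

## 6. The Number of Memory Bits

The lower bound of Theorem 2 is exponentially small in $K$, while the upper bound of Theorem 1 is a negative power of $K$. We now show that, with random transitions, a power of $K$ cannot be avoided in general. In this example, unlike the previous one, best responses themselves need memory.

Let $\beta=3/4$. With probability $1/4$ each, an agent is a bystander of type $+1$ or $-1$, and has zero cost. With probability $1/2$ it is a *hedger*, with state $x\in\{-3,-1,1,3\}$ and initial state $1$. A hedger chooses $a\in\{-2,2\}$ and moves to $a+1$ or $a-1$ with equal probabilities. Its cost is $x\,\mu(\theta)$, where $\theta$ is the type of a bystander and vanishes on hedgers.

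**Theorem 3.** *In this six-state game, for all $0<\lambda\le1/3$, $N\ge2$, and $K\ge1$,*
$$\varepsilon_K(N,\lambda)\ge\frac{\lambda}{48\,N\,(16K)^4}.$$
*In particular, a gap of at most $\varepsilon$ requires $\log K\ge\frac14\log\frac{\lambda}{N\varepsilon}-4$, which matches the order of (1).*

*Proof.* For a hedger, let $F_t:=\sum_{s\le t}\beta^sx_s$ and $F:=\lim_tF_t$, so that $|F|\le12$. Whatever the other agents do, the expected exponentiated cost of its path is
$$\Bigl(\frac{1+\cosh(\lambda F/N)}2\Bigr)^{N-1}=\cosh\Bigl(\frac{\lambda F}{2N}\Bigr)^{2(N-1)}\ge1.$$

The optimal cost is zero. Indeed, $r_t:=\beta^{-t}F_t$ satisfies $r_{t+1}=\frac43r_t+a_t\pm1$. Choose $a_t=-2$ when $r_t\ge0$, and $a_t=2$ otherwise. Then $|r_t|\le3$ for all $t$, so $F=0$.

Now let Agent $i$ have memory $K$, and let $E$ denote expectation given that it is a hedger. We use Jensen's inequality and the bound $\log\cosh y\ge y^2/3$ for $|y|\le1$. They give
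$$R_i=V_i\ge\frac{N-1}\lambda\,E\log\cosh\Bigl(\frac{\lambda F}{2N}\Bigr)\ge\frac{\lambda}{24N}\,EF^2.\tag{9}$$

To bound $EF^2$, we use an elementary form of Garsia's separation argument [9]. The number $4^tF_t$ is an odd integer, so distinct values of $F_t$ differ by at least $2\cdot4^{-t}$. Moreover, $F_t$ determines $(x_0,\dots,x_t)$. To see this, suppose that two different sequences give the same value, and let $r$ be the last index at which they differ. Then
$$\sum_{s\le r}3^s4^{r-s}\,\frac{x_s-x'_s}2=0.$$
Hence $4$ divides $(x_r-x_r')/2$, which is impossible for a nonzero integer of modulus at most $3$. It follows that each value of $F_t$ has probability at most $2^{-t}$.

Choose $t$ with $8K\le2^t<16K$. The pair $S:=(x_t,m(t))$ takes at most $4K$ values. Given $S$, the variables $F_t$ and $F-F_t$ are independent, so
$$EF^2\ge E\operatorname{Var}(F\mid S)\ge E\bigl(F_t-E[F_t|S]\bigr)^2.$$
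Each of the at most $4K$ conditional means is at distance less than $4^{-t}$ from at most one value of $F_t$. These values have total probability at most $4K2^{-t}\le1/2$. Thus
$$EF^2\ge\tfrac12\,16^{-t}\ge\tfrac12(16K)^{-4},$$
and (9) completes the proof. ∎

## 7. Conclusion

We have studied finite, cost-coupled, risk-sensitive mean-field games with local information. For a fixed discount factor, small $\lambda$, and any fixed memory size, the optimal equilibrium gap is of order $\lambda/N$ in the worst case. Exact equilibria always exist, but they may all require unbounded memory. The $\varepsilon$ in the Markov-Nash theory of [17] therefore cannot be removed, even when the dynamics are decoupled and the policies may be asymmetric and depend on $N$.

Theorems 1 and 3 determine the worst-case number of memory bits only up to a constant factor, and we have not found the optimal exponent of $K$. The optimal dependence on $K$ for deterministic transitions is also open. Another direction is to allow the transitions to depend on the mean-field term. An agent's history then carries information about the population, which gives it a second reason to remember.

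## Appendix

### A. Proof of Proposition 1

Fix $k\in\{1,2\}$, and drop it from the notation $\rho_k,\tau_k,g_k,b_k$. Define
$$q_i(t):=Q_i(\tau>t),\qquad d_i(t):=q_i(t)-\rho\,q_i(t-1).$$
By (5), for $t\geq 1$ the number $d_i(t)$ is the mean of $g(x_i(t))$ given that Agent $i$ is a holder. Let $y_i(t)$ be the mean of $b(x_i(t))$ given that Agent $i$ is a monitor of type $k$. Put
$$D_i(t):=\sum_{j\ne i}d_j(t),\qquad B_i(t):=\sum_{j\ne i}y_j(t),\qquad S_i(r):=\sum_{t\ge r}\beta^t|d_i(t)|.$$

For random variables $Y,Y'$ bounded by $M$, differentiation along $Y_v:=Y+v(Y'-Y)$ gives
$$\Lambda_j(Y')-\Lambda_j(Y)=E_j[Y'-Y]+\int_0^1E_j\bigl[(Z_v-1)(Y'-Y)\bigr]dv,\qquad Z_v:=\frac{e^{\gamma Y_v}}{E_je^{\gamma Y_v}}.\tag{10}$$
We call the integral the remainder. Fix $r\ge1$. We compare the paths of each agent with paths modified from date $r$ onward. By Lemma 3, no modification within a role can lower the conditional mean of $\psi_i$ by more than $\eta$.

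*Step 1: holders.* Let $\tau'$ have survival function
$$q'(t):=\begin{cases}q_i(t),&t<r,\\ \rho^{t-r+1}q_i(r-1),&t\ge r.\end{cases}$$
Couple $\tau'$ with $\tau$ by quantiles, and leave the other switch unchanged. For $t\ge r$, we have $q_i(t)-q'(t)=\sum_{s=r}^t\rho^{t-s}d_i(s)$. Hence
$$E\sum_t\beta^t\bigl|1_{\{\tau>t\}}-1_{\{\tau'>t\}}\bigr|=\sum_t\beta^t|q_i(t)-q'(t)|\le2S_i(r).$$

By (4) and (5), replacing $\tau$ by $\tau'$ changes $H(\omega,\cdot)$ by at most $2\sum_t\beta^t|1_{\{\tau>t\}}-1_{\{\tau'>t\}}|$ in the supremum norm. By (6), the remainders in (10), summed over $j\ne i$, therefore have mean modulus at most $C\lambda S_i(r)$.

After the replacement, the mean of $g(x_t)$ is unchanged for $t<r$ and is zero for $t\ge r$. Since $E_j\theta=0$, the bystanders do not contribute to the first term of (10). We obtain
$$\frac15\sum_{t\ge r}\beta^td_i(t)B_i(t)\le\eta+C\lambda S_i(r).\tag{11}$$

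*Step 2: monitors.* Fix a sign sequence $(b_t)_{t\geq 1}$ of Agent $i$. Let $b'_t=b_t$ for $t<r$, and for $t\ge r$ choose $b'_t\in\{-1,1\}$ with $b'_tD_i(t)=|D_i(t)|$. Apply (10) to
$$Y=-\sum_{t\ge1}\beta^tb_t\,g(x_j(t)),\qquad Y'=-\sum_{t\ge1}\beta^tb'_t\,g(x_j(t)).$$

The difference $Y'-Y$ is at most $2M\beta^r$ in modulus. It vanishes outside the event $A$ that Agent $j$ is a holder with $\tau\ge r$, which has probability $q_j(r-1)/5$. Its mean satisfies $|E_j[Y'-Y]|\le S_j(r)$.

On $A$, we have $g(x_j(t))=1-\rho$ for all $t<r$. Thus $Y_v$ differs on $A$ from a constant by at most $M\beta^r$. There is consequently a nonrandom number $z_v$ such that
$$|z_v-1|\le C\gamma,\qquad|Z_v-z_v|\le C\gamma\beta^r\quad\text{on }A.$$
Writing $Z_v-1=(z_v-1)+(Z_v-z_v)$, we see that the modulus of the remainder is at most
$$C\gamma\bigl(S_j(r)+\beta^{2r}q_j(r-1)\bigr).$$
Sum over $j\ne i$ and average over $(b_t)$. This gives
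$$\frac15\sum_{t\ge r}\beta^t\bigl(|D_i(t)|-y_i(t)D_i(t)\bigr)\le\eta+\frac{C\lambda}N\sum_j\bigl(S_j(r)+\beta^{2r}q_j(r-1)\bigr).\tag{12}$$

*Step 3: summation over the agents.* For every $t$,
$$\sum_id_i(t)B_i(t)=\sum_{i\ne j}d_i(t)y_j(t)=\sum_iy_i(t)D_i(t).$$
These terms cancel when (11) and (12) are added and summed over $i$. Furthermore,
$$d_i(t)=\frac1{N-1}\sum_jD_j(t)-D_i(t),$$
so $\sum_i|d_i(t)|\le3\sum_i|D_i(t)|$. It follows that
$$\frac1{15}\sum_iS_i(r)\le2N\eta+C\lambda\sum_i\bigl(S_i(r)+\beta^{2r}q_i(r-1)\bigr).$$
Take $\lambda_0$ with $C\lambda_0\le1/30$, and absorb the terms $S_i(r)$ into the left-hand side. Since $\beta^r|d_i(r)|\le S_i(r)$, there is a constant $C_1$, depending only on $\beta$, such that
$$\frac1N\sum_i|d_i(r)|\le C_1\Bigl(\eta\beta^{-r}+\lambda\beta^r\,\frac1N\sum_iq_i(r-1)\Bigr).\tag{13}$$

*Step 4: relative error.* Let $\Gamma_i(r):=\sum_{t=1}^r\rho^{-t}|d_i(t)|$, and let $\Gamma(r)$ be its average over $i$. Since $q_i(0)=1$, telescoping gives
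$$|\rho^{-t}q_i(t)-1|\le\Gamma_i(t).\tag{14}$$
Decrease $\lambda_0$ so that $9C_1\lambda_0/(1-\beta)\le1/16$. We show by induction on $r\le n$ that
$$\Gamma(r)\le9C_1\lambda\sum_{t=1}^r\beta^t\le\frac1{16}.$$
This holds for $r=0$. If it holds for $r-1$, then (14) and $\rho\ge1/4$ give
$$\frac1N\sum_iq_i(r-1)\le2\rho^{r-1}\le8\rho^r.$$
The hypothesis $\eta\le\lambda(\beta^2/4)^n$ gives $\eta\beta^{-r}\le\lambda\beta^r\rho^r$. By (13), $\Gamma(r)-\Gamma(r-1)\le9C_1\lambda\beta^r$, which completes the induction.

Finally, for each agent, add the quantities $\Gamma_i(n)$ for the two switches. The average of these sums is at most $1/8$, so at least $N/2$ of them are at most $1/4$. By (14), the corresponding agents are $n$-regular. ∎

## References

[1] E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, and D. Sadoc Menasche. Constrained cost-coupled stochastic games with independent state processes. *Oper. Res. Lett.* 36, 2008.

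[2] A. Basu and M. K. Ghosh. Nonzero-sum risk-sensitive stochastic games on a countable state space. *Math. Oper. Res.* 43, 2018.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] Y. Cai, O. Candogan, C. Daskalakis, and C. Papadimitriou. Zero-sum polymatrix games: a generalization of minmax. *Math. Oper. Res.* 41, 2016.

[5] T. Chen and M. Huang. Risk-sensitive linear-quadratic-Gaussian graphon mean-field games. arXiv:2604.23313, 2026.

[6] Z. Cheng and S. Jaimungal. Risk-averse mean field games: exploitability and non-asymptotic analysis. arXiv:2301.06930, 2023.

[7] K.-J. Chung and M. J. Sobel. Discounted MDP's: distribution functions and exponential utility maximization. *SIAM J. Control Optim.* 25, 1987.

[8] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.

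[9] A. M. Garsia. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.* 102, 1962.

[10] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3, 1952.

[11] M. Huang, R. P. Malhamé, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[12] B. Jeloka, Y. Guan, and P. Tsiotras. Robust mean-field games with risk aversion and bounded rationality. arXiv:2602.13353, 2026.

[13] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[14] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[15] G. G. Lorentz. An inequality for rearrangements. *Amer. Math. Monthly* 60, 1953.

[16] N. Saldi, T. Başar, and M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56, 2018.

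[17] N. Saldi, T. Başar, and M. Raginsky. Discrete-time risk-sensitive mean-field games. arXiv:1808.03929, 2018.

[18] N. Saldi, T. Başar, and M. Raginsky. Partially observed discrete-time risk-sensitive mean field games. *Dyn. Games Appl.* 13, 2023.

[19] E. J. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: discounted costs. *Oper. Res.* 26, 1978.

[20] H. Tembine, Q. Zhu, and T. Başar. Risk-sensitive mean-field games. *IEEE Trans. Automat. Control* 59, 2014.

[21] Y. Wang and M. Huang. Risk-sensitive linear-quadratic mean-field games: asymptotic solvability and decentralized $O(1/N)$-Nash equilibria. *J. Syst. Sci. Complex.* 38, 2025.

[22] P. C. Wichardt. Existence of Nash equilibria in finite extensive form games with imperfect recall: a counterexample. *Games Econom. Behav.* 63, 2008.
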